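\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pmax}{p_{\max}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pend}{p_{\mathrm{end}}}

\begin{document}

\title{The worst-case redundancy of adaptive alphabetic coding\\ with bounded delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We show that when the receiver may lag $d$ characters behind the sender, the optimal worst-case redundancy of adaptive alphabetic coding is $q^{d + o (d)}$ bits per character on long strings in which no character has relative frequency above $q$, for any fixed alphabet size $\sigma$ and fixed $q \in (1 / \sigma, 1)$.  For any fixed non-dyadic distribution whose most probable character comes first or last it is $\pmax^{d + o (d)}$, against $\pmin^{d + o (d)}$ without the alphabetic constraint, where $\pmax$ and $\pmin > 0$ are the largest and smallest probabilities.  For almost every distribution, wherever that character comes, we determine the exponent to within a factor of 6.
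\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider a sender who reads a string $S [1..n]$ over $\Sigma = \{1, \ldots, \sigma\}$ from left to right and transmits bits along the way, in such a manner that sorting encodings is the same as sorting strings.  If the receiver must recover each character before the next one is read, then about $H + 2$ bits per character are necessary and sufficient in the worst case, where $H$ is the entropy of the distribution of characters in $S$.  Gagie~\cite{Gag21} reached that bound with constant time per character, for $\sigma \in o (n^{1 / 2} / \log n)$.  If the receiver can wait until the end, then arithmetic coding needs only about $H$ bits per character.  Now let the receiver fall behind, but never by more than $d$ characters.  How quickly do the 2 extra bits disappear as $d$ grows, and does preserving order still cost anything?

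The answer depends on how frequent the most frequent character is, so we call $S$ {\em $q$-bounded} if no character occurs in it more than $q n$ times.  After going over earlier bounds in Section~\ref{sec:bounds}, we describe an adaptive alphabetic encoder with delay $d$ in Section~\ref{sec:algorithm}.  In Section~\ref{sec:analysis} we show that, for fixed $q \in (1 / \sigma, 1)$ and large $d$, it encodes every $q$-bounded string in $n (H + O (d q^d)) + O (\sigma \log n)$ bits.  In Section~\ref{sec:reordering} we show how much better it does when it may reorder the alphabet.  In Section~\ref{sec:lower} we prove that both versions' redundancies are optimal up to factors of $2^{o (d)}$.

These results show that, for a fixed distribution that is not dyadic, the worst-case redundancy of non-alphabetic coding is governed by the {\em least} probable character.  That of alphabetic coding is governed by the {\em most} probable character whenever that character is first or last, as it always is when the alphabet is binary.  For the distribution $(0.01, 0.99)$, for example, the former decays roughly like $0.01^d$ and the latter like $0.99^d$.  We have not found the exact exponent for a fixed distribution whose most probable character is in the middle of the alphabet.  In Section~\ref{sec:middle}, however, we show that for almost every such distribution our encoder's exponent is within a factor of 6 of optimal.

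Formally, an {\em encoder} is a function $C$ from $\Sigma^*$ to $\{0, 1\}^*$ such that $C (s)$ is a prefix of $C (s a)$ for every string $s$ and character $a$.  We write $[C (s)]$ for the dyadic interval of numbers in $[0, 1)$ whose binary expansions start with $C (s)$.  The encoder has {\em delay $d$} if $[C (s t)]$ and $[C (s' t')]$ are disjoint whenever $s$ and $s'$ are distinct strings of the same length and $t, t' \in \Sigma^d$.  It is also {\em alphabetic} if $[C (s t)]$ is to the left of $[C (s' t')]$ whenever $s$ is lexicographically less than $s'$.  Setting $d = 0$ gives adaptive prefix-free coding and its alphabetic version.

When we fix a distribution $P = (p_1, \ldots, p_\sigma)$ we assume $\sigma \geq 2$ and all the probabilities are positive, and we let hidden constants depend on $P$.  We write $P (s)$ for the product of the probabilities of the characters of $s$, $\pmin$ and $\pmax$ for the smallest and largest probabilities, and $\pend$ for $\max (p_1, p_\sigma)$.  We call $P$ {\em dyadic} if all its probabilities are powers of 2, by which we always mean integer powers.  With $\lg$ denoting $\log_2$, the {\em worst-case redundancy} is
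\[W_d (P) = \inf_C\ \limsup_{n \rightarrow \infty}\ \frac{1}{n} \max_{s \in \Sigma^n} \left( |C (s)| - \lg \frac{1}{P (s)} \right)\,,\]
where $C$ ranges over encoders with delay $d$.  The {\em average redundancy} $R_d (P) \leq W_d (P)$ has the expectation under $P$ in place of the maximum.  We write $W_d^< (P)$ and $R_d^< (P)$ when $C$ must be alphabetic.

\section{Previous bounds}
\label{sec:bounds}

In 1959 Gilbert and Moore~\cite{GM59} gave an alphabetic prefix-free code with redundancy less than 2, compared to 1 for Shannon's~\cite{Sha48} non-alphabetic code.  In 2004 Gagie~\cite{Gag04} made both constructions adaptive.  Gagie and Nekrich~\cite{GN09} and Gagie~\cite{Gag21} later brought the time down to constant per character and showed that the constants 1 and 2 cannot be improved without delay.

The adversary in~\cite{Gag21} can be made to produce $q$-bounded strings, for any fixed $q$.  Let $r = \lceil 1 / q \rceil$ and $\sigma = 2^j + 2 r + 1$.  In any alphabetic prefix-free code, at least $2 r + 1$ pairs of consecutive codewords agree on their first $j$ bits, so at least $r + 1$ even characters have codewords longer than $j$.  An adversary who always picks the least used of these produces a $q$-bounded string, for large $n$, with $H \leq \lg \sigma - 1$.  As $j$ grows the redundancy approaches at least 2.  In contrast, we will see that a delay of just one character reduces it to $O (q \log (1 / q))$ for small $q$.

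The obvious way to use a delay of $d$ is to run Gagie's algorithm on $(d + 1)$-tuples, which gives about $H + 2 / (d + 1)$ bits per character.  With no restriction on the frequencies this is optimal for $\sigma \geq 3$.  To see why, let $s$ and $t$ consist of $j$ and $d + 1$ copies of the character 2.  Then $[C (s t)]$ touches neither end of $[C (s)]$, because there must be room for the strings starting $s 1$ and $s 3$.  Every $d + 1$ copies thus cost at least 2 bits, although $H = 0$.  This is our reason for considering $q$-bounded strings.

In 1972 Khodak~\cite{Kho72} showed that, for a known distribution, parsing the input into phrases of average length $d$ can give average redundancy $O (d^{- 5 / 3})$.  In 2008 Bugeaud, Drmota and Szpankowski~\cite{BDS08} made his construction explicit and obtained $O (d^{- 4 / 3})$ for its worst-case counterpart.  Alphabetic codes whose delay is measured in bits, rather than characters, were studied by Hiraoka and Yamamoto~\cite{HY18}.

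The work closest to ours is by Shayevitz, Meron, Feder and Zamir~\cite{SMFZ14}, whose notion of delay we use.  They showed in 2014 that the {\em average} redundancy decays exponentially.  Ignoring subexponential factors, they proved $R_d (P) \leq \pmax^d$ and then $R_d (P) \leq (\sum_a p_a^2)^d$ for every $P$, and $R_d (P) \geq (\pmin / \sigma)^{8 d}$ for almost every $P$.  Their encoders are arithmetic coders that insert an improbable fictitious character when the delay grows too long.  This does not in itself disturb the order, so we count their first bound as an alphabetic one.  Each insertion is expensive, however, and their analysis relies on insertions being unlikely, so it does not bound the worst case.

We borrow two ideas from them.  One is that the delay is caused by a few ``forbidden points'' in the current interval, which we call marks.  The other is that any encoder with bounded delay can be described by nested subsets of $[0, 1)$.  We know of no earlier exponentially small bound on the worst-case redundancy for delay measured in characters, and of no earlier separation between the alphabetic and non-alphabetic exponents.  Table~\ref{tab:bounds} compares their bounds with ours.

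\begin{table}[t]
\begin{center}
\caption{Bounds on the redundancy per character with delay $d$, up to factors of $2^{o (d)}$, for non-alphabetic coding (above) and alphabetic coding (below).  The last column says where the lower bound applies.  The upper bounds stated in terms of $P$ hold for every $P$.}
\label{tab:bounds}

\bigskip

\begin{tabular}{r|cccl}
source & measure & upper & lower & for\\
\hline\\[-1.5ex]
SMFZ~\cite{SMFZ14} & average & $(\sum_a p_a^2)^d$ & $(\pmin / \sigma)^{8 d}$ & almost every $P$\\
Theorems~\ref{thm:upper}, \ref{thm:lower} & worst case & $\pmin^d$ & $\pmin^d$ & non-dyadic $P$\\[1ex]
\hline\\[-1.5ex]
SMFZ~\cite{SMFZ14} & average & $\pmax^d$ & $(\pmin / \sigma)^{8 d}$ & almost every $P$\\
Theorems~\ref{thm:adaptive}, \ref{thm:exact} & worst case & $q^d$ & $q^d$ & $q$-bounded strings\\
Theorems~\ref{thm:upper}, \ref{thm:lower} & worst case & $\pmax^d$ & $\pend^d$ & non-dyadic $P$\\
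Theorems~\ref{thm:upper}, \ref{thm:middle} & worst case & $\pmax^d$ & $\pmax^{6 d}$ & almost every $P$\\
Theorems~\ref{thm:upper}, \ref{thm:lower} & average & $\pmax^d$ & $\pend^{2 d}$ & non-dyadic $P$\\
Theorems~\ref{thm:upper}, \ref{thm:middle} & average & $\pmax^d$ & $\pmax^{9 d}$ & almost every $P$
\end{tabular}
\end{center}
\end{table}

\section{Algorithm}
\label{sec:algorithm}

Our encoder takes a delay $d \geq 1$, a parameter $q \in (0, 1)$ and a {\em model}, meaning a positive function $M$ on strings that is 1 on the empty string and satisfies $M (s) = \sum_a M (s a)$.  For now the reader can assume $M (s a) \leq q M (s)$ for all $s$ and $a$.  We set
\begin{equation}
k = \left\lceil 4 \lg \frac{16 d}{q^d} \right\rceil\,, \qquad
\epsilon = (k + 2) q^d\,, \qquad
B (s) = (1 - \epsilon)^{|s|} M (s)\,,
\label{eq:parameters}
\end{equation}
and assume $\epsilon \leq 1 / 2$.

As in arithmetic coding, we assign each string $s$ a half-open interval $A (s)$, and $[C (s)]$ is the shortest dyadic interval containing $A (s)$.  The receiver can be kept waiting when the intervals continue to straddle certain points.  We therefore mark those points, give each one a deadline, and reserve in advance enough room to step over it when the deadline comes.

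A {\em mark} is a point together with an integer deadline, and several marks may share a point.  The {\em price at $s$} of a mark with deadline $j$ is $q^{j - |s|} B (s)$.  Each string $s$ inherits some marks, which lie in the interior of $A (s)$ and have deadlines greater than $|s|$, and we maintain the invariant
\begin{equation}
|A (s)| = B (s) + \mbox{the total price at $s$ of the marks $s$ inherits}\,.
\label{eq:invariant}
\end{equation}
The empty string has the interval $[0, 1)$ and inherits nothing.

Given $A (s)$, we first trim it.  Let $\omega$ be the largest power of 2 that is at most $q^d B (s)$, and let $A' (s)$ be $A (s)$ with its endpoints rounded inward to multiples of $\omega$.  We partition $A' (s)$ into maximal dyadic intervals and create a mark with deadline $|s| + d$ wherever two of them meet.  The marks {\em of $s$} are these and the inherited ones, and those with deadline $|s| + 1$ are {\em due}.

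We then place the children $s 1, \ldots, s \sigma$ one after another, using a cursor $x$ that starts at the left end of $A' (s)$.  To place $s a$ we slide a point $y$ to the right from $x$ until
\[y - x = B (s a) + \mbox{the total price at $s a$ of the marks of $s$ in $(x, y)$}\,.\]
This must happen, because the left side grows continuously and the right side only jumps upward, finitely often.  If $y$ reaches a due mark strictly before it happens, however, then we discard $[x, y)$, move $x$ to $y$ and start placing $s a$ again.  Otherwise we set $A (s a) = [x, y)$, let $s a$ inherit the marks of $s$ in $(x, y)$, and move $x$ to $y$.  Notice that~(\ref{eq:invariant}) holds for $s a$ and that no due mark is inherited.

The sender and the receiver need only do this for the prefixes of $S$, and the construction does not depend on $n$.

\section{Analysis}
\label{sec:analysis}

We first show by induction that each string $s$ creates at most $k$ marks.  It can inherit marks only from its $d - 1$ nearest proper ancestors, and each has price at most $B (s)$.  By~(\ref{eq:invariant}) we have $|A (s)| \leq d k B (s)$, and so $|A (s)| / \omega < 2 d k / q^d$.  The maximal dyadic intervals in $A' (s)$ have lengths between $\omega$ and $|A (s)|$, and there are at most two of each length.  Since $k \geq 16$, their number is at most
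\[2 \left( \lg \frac{2 d k}{q^d} + 1 \right) = 2 \lg \frac{4 d}{q^d} + 2 \lg k \leq \frac{k}{2} + \frac{k}{2}\,.\]

We next show that the children fit in $A' (s)$.  Call $s a$ {\em obstructed} if, when we first start placing it, there is a mark of $s$ in $(x, x + B (s a))$.  A child that is not obstructed advances the cursor by exactly $B (s a)$.  Assume that every obstructed child has $M (s a) \leq q M (s)$, and so $B (s a) \leq q B (s)$.  For such a child, each mark's price at $s a$ is at most its price at $s$, and $B (s a)$ is at most the price at $s$ of a due mark.

It follows that $|A (s a)|$ is at most $B (s a)$ plus the prices at $s$ of the marks in its interior.  The length of a discarded interval is at most the sum of the prices at $s$ of the marks in its interior and of a due mark at its right end.  No mark is counted twice, so the cursor advances by at most $\sum_a B (s a)$ plus the total price of the marks of $s$.  By~(\ref{eq:invariant}), this is at most
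\[(1 - \epsilon) B (s) + \left( |A (s)| - B (s) \right) + k q^d B (s)
= |A (s)| - 2 q^d B (s)
\leq |A' (s)|\,.\]

The children's intervals are thus disjoint subintervals of $A' (s)$, and $C (s)$ is a prefix of $C (s a)$.  For $t \in \Sigma^d$, the interval $A (s t)$ lies in $A' (s)$.  None of the marks created by $s$ is in its interior, since such a mark would have been inherited at every step, including the one at which it was due.  Therefore $A (s t)$ lies in one of the maximal dyadic intervals of $A' (s)$, so $[C (s t)] \subseteq A (s)$ and $C$ has delay $d$.  Finally, $2^{- |C (s)|} \geq |A (s)| \geq B (s)$ and $\lg \frac{1}{1 - \epsilon} \leq 2 \epsilon$.  None of this depends on the order in which we place the children, so we have the following lemma:

\begin{lemma}
\label{lem:marks}
If $\epsilon \leq 1 / 2$ and every obstructed child $s a$ has $M (s a) \leq q M (s)$, then $C$ has delay $d$ and $|C (s)| \leq \lg (1 / M (s)) + 2 \epsilon |s|$ for every string $s$.  This holds in whatever order we place the children, and $C$ is alphabetic if we always place them in lexicographic order.
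\end{lemma}

To make the encoder adaptive we use a mixture as the model, as is standard in universal coding~\cite{KT81}.  Suppose $q > 1 / \sigma$, let $\mathcal{Q}$ be the convex set of distributions on $\Sigma$ with no probability above $q$ (allowing zeros), and let $M (s)$ be the average of $Q (s)$ for $Q$ uniform in $\mathcal{Q}$.  Then $M (s a) \leq q M (s)$ for all $s$ and $a$.

We bound $M$ with a shrinking argument like Blum and Kalai's~\cite{BK99}.  For any $P \in \mathcal{Q}$ and any string $s$ of length $n \geq 2$, the set $(1 - 1 / n) P + \mathcal{Q} / n$ lies in $\mathcal{Q}$ and has a fraction $n^{- (\sigma - 1)}$ of its volume.  Every $Q$ in that set has $Q (s) \geq (1 - 1 / n)^n P (s) \geq P (s) / 4$, so
\begin{equation}
\lg \frac{1}{M (s)} \leq \lg \frac{1}{P (s)} + (\sigma - 1) \lg n + 2\,.
\label{eq:mixture}
\end{equation}
If $S$ is $q$-bounded then we can take $P$ to be the distribution of its characters, for which $\lg (1 / P (S)) = n H$.  The prefixes of $S$ need not be $q$-bounded.

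When $\sigma$, $d$ and $q$ are fixed and $q$ is rational, we can trade the lower-order term for speed.  We cut $S$ into pieces and encode each from scratch.  At the end of a piece $s$ we extend the output until it names a dyadic interval inside $A (s)$ of length at least $|A (s)| / 4$.  The receiver can then decode the whole piece and see where its encoding ends, so the delay and the order are preserved.  By~(\ref{eq:mixture}), with $P$ still the distribution of characters in all of $S$, the piece costs at most $\lg (1 / P (s)) + 2 \epsilon |s| + O (\log (|s| + 1))$ bits.

All the numbers involved are rational and computable, so for each length $\ell$ we can build a trie for encoding pieces of length $\ell$ and another for decoding them.  While using length $\ell$ we spend constant time per character building the tries for $\ell + 1$, and we switch at the first boundary between pieces after they are ready.  The lengths tend to infinity, so the logarithmic terms sum to $o (n)$.  Walking the tries takes time linear in the lengths of the input and the output, which gives our first theorem:

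\begin{theorem}
\label{thm:adaptive}
Suppose $d \geq 1$, $1 / \sigma < q < 1$ and $\epsilon = (\lceil 4 \lg (16 d / q^d) \rceil + 2) q^d \leq 1 / 2$.  There is an alphabetic encoder with delay $d$ that encodes every $q$-bounded string $S [1..n]$ with $n \geq 2$ using at most
\[n (H + 2 \epsilon) + (\sigma - 1) \lg n + 2\]
bits.  For fixed $\sigma$, $d$ and rational $q$, there is also one that uses $n (H + 2 \epsilon + o (1))$ bits and constant amortized time per character for encoding and decoding.
\end{theorem}

\noindent
Here $\epsilon$ does not depend on $\sigma$.  It is $O (d q^d)$ for fixed $q$, and $O (q \log (1 / q))$ for $d = 1$ and small $q$.  The $o (1)$ term vanishes slowly, and we do not claim the second encoder is practical.

\section{Reordering}
\label{sec:reordering}

Now fix a distribution $P$.  Lemma~\ref{lem:marks} with $M = P$ and $q = \pmax$ gives $W_d^< (P) = O (d \pmax^d)$.  Without the alphabetic constraint, we can arrange for only very improbable children to be obstructed.

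Let $\ell = \lceil (d \lg d)^{1 / 2} \rceil$.  We run our algorithm on the alphabet $\Sigma^\ell$ of $\ell$-tuples, with the model $P$ and a delay of $d' = \lfloor (d + 1) / \ell \rfloor - 1$ tuples.  The delay in characters is then at most $\ell - 1 + d' \ell \leq d$.  We will choose $q \geq \pmin^\ell$, so $k = O (d)$ and each string has at most $m = O (d^2)$ marks, where $m$ does not depend on that choice.

We choose each child greedily.  If some unplaced child would not be obstructed at the current cursor then we place the most probable such child, and otherwise we place the least probable unplaced child.

Suppose $s a$ is obstructed, so all the strictly less probable children were placed before it.  At most $m$ of those were obstructed, because placing an obstructed child moves the cursor past a mark.  When any of the others was placed, $s a$ was passed over, so the next mark was less than $B (s a)$ to the right of the cursor.  The interval of the child we chose thus lies within the stretch of length $B (s a)$ ending at that mark, and all these intervals have total length at most $m B (s a)$.  It follows that the tuples less probable than $a$ have total probability at most $2 m P (a)$.

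On the other hand, suppose $r$ of the characters in $a$ have probability greater than $\pmin$.  Replacing any non-empty subset of them by a fixed character of probability $\pmin$ gives a less probable tuple, and each replacement multiplies the probability by at least $\pmin$.  These tuples are distinct and have total probability at least $((1 + \pmin)^r - 1) P (a)$.  Therefore $(1 + \pmin)^r \leq 2 m + 1$, so $r \leq c \lg d$ for a constant $c$ depending only on $P$, and $P (a) \leq \pmin^{\ell - c \lg d}$.

For large $d$ we can thus apply Lemma~\ref{lem:marks} with $q = \pmin^{\ell - c \lg d}$.  Since $(\ell - c \lg d) d' = d - O (\sqrt{d \log d})$, we obtain the following bounds:

\begin{theorem}
\label{thm:upper}
For every distribution $P$ we have $W_d^< (P) = O (d \pmax^d)$ and $W_d (P) \leq \pmin^{d - O (\sqrt{d \log d})}$.
\end{theorem}

\noindent
Since $\pmin < \sum_a p_a^2$ unless $P$ is uniform, the second bound improves on Shayevitz et al.'s exponent for every non-uniform distribution, even though theirs is only for the average case.

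\section{Lower bounds}
\label{sec:lower}

Fix a distribution $P$ and let $C$ now be any encoder with delay $d$.  Following Shayevitz et al., we let $A (s)$ be the union of the intervals $[C (s t)]$ for $t \in \Sigma^d$, and $|A (s)|$ be its measure.  When proving bounds for alphabetic encoders, we let $A (s)$ be the smallest interval containing that union instead.  In both cases the sets $A (s a)$ are disjoint subsets of $A (s)$, in order from left to right in the alphabetic case, and
\begin{equation}
A (s t) \subseteq [C (s t)] \subseteq A (s) \qquad \mbox{for all $t \in \Sigma^d$}\,.
\label{eq:sandwich}
\end{equation}

The delay limits how precisely these sets can be chosen.  In the non-alphabetic case $A (s)$ is a union of dyadic intervals, each of length at least $\min_t |A (s t)|$.  In the alphabetic case the left endpoint of $A (s)$ is the left endpoint of some $[C (s t)]$.  That dyadic interval contains $A (s t)$ and hence everything in $A (s)$ to the left of it.  In particular it contains $A (s 1^d)$, where $1^d$ denotes $d$ copies of the first character.  This proves the following lemma:

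\begin{lemma}
\label{lem:precision}
In the non-alphabetic case, $|A (s)|$ is a multiple of every power of 2 that is at most $\min_{t \in \Sigma^d} |A (s t)|$.  In the alphabetic case, the left endpoint of $A (s)$ is a multiple of every power of 2 that is at most $|A (s 1^d)|$.
\end{lemma}

Small redundancy, however, requires high precision.  Let $\mu_s (t) = |A (s t)| / |A (s)|$, and extend $\mu_s$ and $P$ to sets of strings by summing.  We call $s$ {\em $(D, \eta)$-tight} if $\mu_s (V) > P (V) - \eta$ for every $V \subseteq \Sigma^D$.

Suppose no string is $(D, \eta)$-tight.  Cut $S [1..n]$ into $j = \lfloor (n - d) / D \rfloor$ blocks $t_1, \ldots, t_j$ of length $D$ and a tail, and write $\mu_i$ for $\mu_{t_1 \cdots t_{i - 1}}$.  By~(\ref{eq:sandwich}),
\[|C (S)| \geq \lg \frac{1}{|A (t_1 \cdots t_j)|} \geq \sum_{i = 1}^j \lg \frac{1}{P (t_i)} + \sum_{i = 1}^j \lg \frac{P (t_i)}{\mu_i (t_i)}\,.\]
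If $S$ is drawn according to $P$ then each term in the last sum has expectation at least $2 \eta^2$.  This follows from Pinsker's Inequality~\cite{CT06}, after giving the missing mass $1 - \mu_i (\Sigma^D)$ to a dummy block.

An adversary can do better.  If $\mu_i (V) \leq P (V) - \eta$ then some $t \in V$ has $\mu_i (t) \leq (1 - \eta) P (t)$.  For a fixed integer $K \geq 1$, let the adversary choose such a $t$ as every $K$th block and draw all the other characters according to $P$.  Each chosen block contributes at least $\eta$ to the last sum.  The product of $\mu_i (t_i) / P (t_i)$ over the random blocks has expectation at most 1, so with probability at least $1 / 2$ they contribute at least $- 1$ in total.  With probability tending to 1, moreover, each character's relative frequency is within $2 / K$ of its probability.  We summarize these observations as a lemma, in which the $O (1)$ terms and the threshold for $n$ depend on $P$, $d$, $D$ and $K$ but not on $C$:

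\begin{lemma}
\label{lem:adversary}
Suppose no string is $(D, \eta)$-tight.  Then $|C (S)| - \lg (1 / P (S))$ has expectation at least $2 \eta^2 n / D - O (1)$ under $P$.  For any fixed $K$ and all large $n$, it is at least $\eta n / (K D) - O (1)$ for some $S [1..n]$ in which each character $a$ occurs at most $(p_a + 2 / K) n$ times.
\end{lemma}

It remains to rule out tight strings, so suppose $s$ is $(D, \eta)$-tight.  Let $\mathcal{U}$ be a maximal prefix-free set of strings of length at most $D$.  Taking $V$ to be the extensions of those $u \in \mathcal{U}$ with $\mu_s (u) < P (u)$, we see that their deficits $P (u) - \mu_s (u)$ sum to less than $\eta$.  Since $\mu_s (\mathcal{U}) \leq 1 = P (\mathcal{U})$, the other strings' surpluses also sum to less than $\eta$.  Therefore $\sum_{u \in \mathcal{U}} |\mu_s (u) - P (u)| < 2 \eta$, and this remains true if $\mathcal{U}$ is not maximal.

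Now let $\mathcal{T}$ be a non-empty prefix-free set of strings of length at most $D - h$, and let $\zeta = 4 \eta / P (\mathcal{T})$.  Applying the last inequality to $\mathcal{T}$ and to $\mathcal{T} \Sigma^h$ and averaging, we find a $u \in \mathcal{T}$ with
\[|\mu_s (u) - P (u)| + \sum_{t \in \Sigma^h} |\mu_s (u t) - P (u t)| \leq \zeta P (u)\,.\]
Let $\xi = P (u) |A (s)|$.  For any $V \subseteq \Sigma^h$, a subset of $A (s u)$ that contains $A (s u t)$ for all $t \in V$ and avoids it for all other $t \in \Sigma^h$ has measure within $\zeta \xi$ of $P (V) \xi$.  For $|w| \leq h$, this applies to $A (s u w)$ and, in the alphabetic case, to the part of $A (s u)$ to the left of either endpoint of $A (s u w)$.  Writing $I (w) \subseteq [0, 1)$ for the interval of length $P (w)$ that exact arithmetic coding assigns to $w$, we have the following lemma:

\begin{lemma}
\label{lem:copy}
Suppose $s$ is $(D, \eta)$-tight, $\mathcal{T}$ is a non-empty prefix-free set of strings of length at most $D - h$, and $\zeta \geq 4 \eta / P (\mathcal{T})$.  Then there is a $u \in \mathcal{T}$ such that, in units of $\xi = P (u) |A (s)|$, the measure of $A (s u w)$ is within $\zeta$ of $P (w)$ whenever $|w| \leq h$.  In the alphabetic case the endpoints of $A (s u w)$, measured in the same units from the left end of $A (s u)$, are also within $\zeta$ of those of $I (w)$.
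\end{lemma}

Assume from now on that $P$ is not dyadic.  Then $\lg p_a$ is irrational for some character $a$.  Otherwise, for some integer $b$, each probability would be a power of 2 times one of $1, 2^{1 / b}, \ldots, 2^{(b - 1) / b}$.  These numbers are linearly independent over the rationals and the probabilities are positive and sum to 1, so only the first could occur.

In the non-alphabetic case let $p = \pmin$.  In the alphabetic case let $p = \pend$, and assume $\pend = p_1$ by reversing the alphabet and complementing the bits if necessary.  Fix $\delta > 0$ and set
\[D = 2 d^2\,, \qquad \eta = p^d 2^{- \delta d}\,, \qquad \kappa = \pmin p^d / 2\,.\]
We claim that for large $d$ no string is $(D, \eta)$-tight.  From a tight string $s$ we will extract a geometric progression whose terms are all very close to integers and whose ratio is close to 1.  We will then take finite differences, in the spirit of classical arguments about powers modulo 1 (see~\cite{Bug12}).

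Since $\lg p_a$ is irrational, we can fix positive integers $b$ and $c$, independent of $d$, such that $2^c p_a^b = 1 + \gamma$ with $0 < \gamma < 1$ and
\[\frac{\lg 3 \cdot \lg (1 / p)}{\lg (1 / \gamma)} \leq \frac{\delta}{2}\,.\]
Let $\mathcal{T}_i$ be the set of all arrangements of $\lfloor d^2 p_j \rfloor$ copies of each character $j$ and $i b$ extra copies of $a$.  Its members $u$ all have the same value $\xi_i$ of $P (u) |A (s)|$, and $\xi_i = 2^{- i c} (1 + \gamma)^i \xi_0$.  Let $\omega$ be the power of 2 in $(\kappa \xi_0 / 2, \kappa \xi_0]$ and let $N = p_1 \xi_0 / \omega$, so $2 \leq N < 2 / \kappa$.  Let $r$ be the least integer with $N \gamma^r \leq 1 / 2$.  Then
\begin{equation}
\gamma / 2 < N \gamma^r \leq 1 / 2\,, \qquad r = O (d)\,, \qquad 3^r = O (2^{\delta d / 2})\,.
\label{eq:r}
\end{equation}

For $0 \leq i \leq r$, the strings in $\mathcal{T}_i$ have length $L = d^2 + O (d)$ and their distribution of characters is within $O (1 / d)$ of $P$.  Its relative entropy $E$ with respect to $P$ is thus $O (1 / d^2)$, and the standard estimate for type classes~\cite{CT06} gives $P (\mathcal{T}_i) \geq (L + 1)^{- \sigma} 2^{- L E} = \Omega (d^{- 2 \sigma})$.  We can therefore apply Lemma~\ref{lem:copy} to $\mathcal{T}_i$ with $h = d + 1$ and $\zeta = O (d^{2 \sigma} \eta)$, which is at most $\kappa$ for large $d$.  Let $u$ be the string it gives us.

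In the alphabetic case, $A (s u 1^d)$ and $A (s u 2 1^d)$ each have measure at least $\kappa \xi_i \geq 2^{- i c} \omega$.  By Lemma~\ref{lem:precision}, the distance between the left endpoints of $A (s u)$ and $A (s u 2)$ is a multiple of $2^{- i c} \omega$.  In the non-alphabetic case, $A (s u 1 t)$ has measure at least $\kappa \xi_i$ for every $t \in \Sigma^d$, so $|A (s u 1)|$ is such a multiple.  In both cases that multiple is within $\zeta \xi_i$ of $p_1 \xi_i$.  Dividing by $2^{- i c} \omega$, we see that $N (1 + \gamma)^i$ is within $2 \zeta (1 + \gamma)^i / \kappa$ of an integer.  It follows that
\[N \gamma^r = \sum_{i = 0}^r (- 1)^{r - i} \binom{r}{i} N (1 + \gamma)^i\]
is within $2 \zeta 3^r / \kappa = O (d^{2 \sigma} 2^{- \delta d / 2})$ of an integer.  For large $d$ this contradicts~(\ref{eq:r}), which proves our claim.  Since $\delta$ is arbitrary, Lemma~\ref{lem:adversary} gives the following theorem:

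\begin{theorem}
\label{thm:lower}
For every non-dyadic distribution $P$ we have $W_d^< (P) \geq \pend^{d + o (d)}$ and $W_d (P) \geq \pmin^{d + o (d)}$.  On average, $R_d^< (P) \geq \pend^{2 d + o (d)}$ and $R_d (P) \geq \pmin^{2 d + o (d)}$.
\end{theorem}

Finally, fix $\sigma$ and $q \in (1 / \sigma, 1)$.  Choose $p_1 \in (1 / \sigma, q)$ as close to $q$ as we like and not a power of 2, make the other probabilities equal, and choose $K$ with $p_1 + 2 / K \leq q$.  The string $S$ in Lemma~\ref{lem:adversary} is then $q$-bounded, and $\lg (1 / P (S)) \geq n H$.  Together with Theorems~\ref{thm:adaptive}, \ref{thm:upper} and~\ref{thm:lower}, this gives our main result:

\begin{theorem}
\label{thm:exact}
For fixed $\sigma \geq 2$ and $q \in (1 / \sigma, 1)$, and for $n$ sufficiently large in terms of $d$,
\[n \left( H + q^{d + o (d)} \right)\]
bits are sufficient and in the worst case necessary for an alphabetic encoder with delay $d$ to encode a $q$-bounded string $S [1..n]$.  For every non-dyadic distribution $P$ we have $W_d (P) = \pmin^{d + o (d)}$ and, if the first or last character is a most probable one, $W_d^< (P) = \pmax^{d + o (d)}$.
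\end{theorem}

\noindent
If $P$ is dyadic then a Shannon code shows $W_d (P) = 0$, so the non-alphabetic worst-case exponent is now known for every distribution.  Theorems~\ref{thm:upper} and~\ref{thm:lower} also show that $W_d^< (P) / W_d (P)$ grows exponentially for every non-dyadic $P$ with $\pend > \pmin$.

\section{Frequent characters in the middle}
\label{sec:middle}

Theorem~\ref{thm:lower} says little about alphabetic coding when the first and last characters are both rare.  We now show that, for almost every $P$, the exponent is still within an absolute constant factor of $\lg (1 / \pmax)$.  We can assume $\sigma \geq 3$, since otherwise $\pend = \pmax$.  Let $a$ be a most probable character and set
\[\lambda = \pmax^{2 d} / d^4\,, \qquad \eta = \lambda \pmax^d / d\,.\]
We first find a spacing such that any grid with that spacing passes through the interval of a long run of $a$s.  We then show that an encoder with a tight string cannot avoid that spacing.

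Let $\mathcal{V}$ be the set of strings with probability at most $\lambda$ that have no proper prefix with that property.  They have length $O (d)$ and probability more than $\pmin \lambda$, their intervals $I (v)$ partition $[0, 1)$, and there are $N = \Theta (1 / \lambda)$ of them.  Let $x_v$ be the midpoint of $I (v a^d)$.  We use a second-moment argument of the kind Alon and Peres~\cite{AP92} used for dilations of finite sets.  If $v$ and $v'$ are $j \geq 2$ places apart in lexicographic order then $|x_v - x_{v'}| \geq (j - 1) \pmin \lambda$.  Writing $\mathrm{e} (x)$ for $e^{2 \pi i x}$, for $y$ uniform in $[1 / (2 \lambda), 1 / \lambda]$ and any integer $m \geq 1$ we thus have $|\mathbb{E}\, \mathrm{e} (m y (x_v - x_{v'}))| = O (1 / j)$, and so
\[\mathbb{E} \left| \frac{1}{N} \sum_{v \in \mathcal{V}} \mathrm{e} (m y x_v) \right|^2 = O \left( \frac{\log N}{N} \right)\,.\]
By the Erd\H{o}s--Tur\'an Inequality~\cite{KN74}, the longest arc containing none of the points $y x_v$ modulo 1 has length
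\[O \left( \frac{1}{N} + \sum_{m = 1}^N \frac{1}{m} \left| \frac{1}{N} \sum_{v \in \mathcal{V}} \mathrm{e} (m y x_v) \right| \right)\,,\]
whose expectation is $O (N^{- 1 / 2} \log^{3 / 2} N) = o (\pmax^d)$.  We can therefore fix $\Delta = 1 / y \in [\lambda, 2 \lambda]$ such that
\begin{equation}
\mbox{every translate of $\Delta \mathbb{Z}$ comes within $o (\lambda \pmax^d)$ of some $x_v$}\,.
\label{eq:cover}
\end{equation}

Next, fix $\delta \in (0, 1)$, draw $S$ according to $P$, and consider the random walk $Y_j = \lg P (S [1..j])$ modulo 1.  We claim that, for almost every $P$, it reaches any given arc of length $\eta$ in $O (\eta^{- 1 - \delta})$ expected steps.  Let $\| \cdot \|$ denote distance to the nearest integer and let $\phi (m) = \sum_j p_j\, \mathrm{e} (m \lg p_j)$.  Taking real parts,
\[|1 - \phi (m)| \geq 8 \pmin \left( \| m \lg p_1 \|^2 + \| m \lg p_2 \|^2 \right)\,.\]
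Since $\sigma \geq 3$, the pair $(\lg p_1, \lg p_2)$ ranges over an open subset of the plane.  By the Borel--Cantelli Lemma, for almost every $P$ the sum in parentheses is $\Omega (m^{- 1 - \delta / 2})$ for all $m \geq 1$.  The points $m (\lg p_1, \lg p_2)$ on the torus, for $0 \leq m \leq L$, are then at least $\rho$ apart, where $\rho^2 = \Theta (L^{- 1 - \delta / 2})$.  Only $O (j)$ of them are at distance between $j \rho$ and $(j + 1) \rho$ from the origin, so
\begin{equation}
\sum_{m = 1}^L \frac{1}{|1 - \phi (m)|} = O (\rho^{- 2} \log (L + 1)) = O (L^{1 + \delta})\,.
\label{eq:divisors}
\end{equation}

Let $f$ be the symmetric tent function of height 1 supported on the given arc.  Its Fourier coefficients satisfy $\hat{f} (0) = \eta / 2$ and $|\hat{f} (m)| \leq \min (\eta, 1 / (\eta m^2))$.  Grouping the terms by $\lfloor \lg |m| \rfloor$ and using~(\ref{eq:divisors}), we see that
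\[g (x) = \sum_{m \neq 0} \frac{\hat{f} (m)\, \mathrm{e} (m x)}{1 - \phi (m)}\]
converges absolutely to a real function with $|g| = O (\eta^{- \delta})$.  Given $Y_j$, the expectation of $g (Y_{j + 1}) - g (Y_j)$ is $\eta / 2 - f (Y_j)$, which is $\eta / 2$ until the walk reaches the arc.  By optional stopping, the expected number of steps is at most $4 \max |g| / \eta = O (\eta^{- 1 - \delta})$, as claimed.

Now let $h = O (d)$ be the maximum length of the strings $v a^d$.  Let $D = O (\eta^{- 1 - \delta})$ be $h$ plus twice our bound on the expected number of steps, rounded up.  Suppose some string $s$ is $(D, \eta)$-tight for an alphabetic encoder with delay $d$.  Consider the strings $u$ of length at most $D - h$ such that $\lg (P (u) |A (s)| \Delta)$ is in $[0, \eta]$ modulo 1, and let $\mathcal{T}$ consist of those with no proper prefix having this property.  By our claim and Markov's Inequality, $P (\mathcal{T}) \geq 1 / 2$.  Lemma~\ref{lem:copy} thus gives us a string $u \in \mathcal{T}$ with $\zeta = 8 \eta$, and by the definition of $\mathcal{T}$ there is a power $\omega$ of 2 with $2^{- \eta} \Delta \leq \omega / \xi \leq \Delta$.

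Measure positions from the left end of $A (s u)$ in units of $\xi$.  Between $- 1$ and 2, the multiples of $\omega$ agree with a translate of $\Delta \mathbb{Z}$ to within $O (\eta)$.  Since $\eta = o (\lambda \pmax^d)$, it follows from~(\ref{eq:cover}) that one of them is within $o (\lambda \pmax^d)$ of some $x_v$.  The interval $I (v a^d)$ extends more than $\pmin \lambda \pmax^d / 2$ on each side of $x_v$, and its endpoints are within $8 \eta$ of those of $A (s u v a^d)$.  For large $d$, therefore, a multiple of $\omega$ is in the interior of $A (s u v a^d)$.

By~(\ref{eq:sandwich}), that multiple is in the interior of the dyadic interval $[C (s u v a^d)]$, which must then have length at least $2 \omega \geq 2^{1 - \eta} \lambda \xi$.  But this interval lies in $A (s u v)$, whose length is at most $(\lambda + 8 \eta) \xi$.  This is a contradiction for large $d$, so no string is $(D, \eta)$-tight.  Lemma~\ref{lem:adversary} now gives $W_d^< (P) = \Omega (\eta^{2 + \delta})$ and $R_d^< (P) = \Omega (\eta^{3 + \delta})$.  Since $\eta = \pmax^{3 d} / d^5$, letting $\delta$ tend to 0 along a sequence and recalling Theorem~\ref{thm:upper} gives our last result:

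\begin{theorem}
\label{thm:middle}
For every $\sigma \geq 2$ and almost every distribution $P$ on $\sigma$ characters,
\[\pmax^{6 d + o (d)} \leq W_d^< (P) = O (d \pmax^d)
\qquad \mbox{and} \qquad
\pmax^{9 d + o (d)} \leq R_d^< (P) = O (d \pmax^d)\,.\]
\end{theorem}

\noindent
We do not expect the constants 6 and 9 to be tight.  We leave open the exact exponent of $W_d^< (P)$ when $\pend < \pmax$, and that of $R_d^< (P)$ even when $\sigma = 2$.

\end{document}
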